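# Finitely many prices suffice to explain a generic additive model by swaps of order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference derived from an additive utility model can be explained by a sequence of preference swaps, each involving few criteria. We ask whether *all* the preferences of a decision maker can be explained in this way when the scales are finite and there are no ties. On $n$ binary criteria, some preference always requires a swap involving all of them. We show that, for almost every additive utility on arbitrary finite scales, one additional finite scale, a price, removes the obstacle. No tie is created, and every preference, including those involving the new scale, is explained by swaps of order two. Some exceptional utilities admit no such scale. For $n$ binary criteria, when the utility representing the ranking may be chosen, $O(n)$ steps per explanation suffice and the worst-case number of prices is $n^{n/2}$, up to a factor $2^{O(n)}$. Allowing swaps of order up to $n/\log_2 n$ does not change this estimate.

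## 1 Introduction

A decision maker (DM) who is told that one option is better than another may find the claim hard to check when the two differ on many criteria. Belahcene, Labreuche, Maudet, Mousseau and Ouerdane [3] propose to break such a claim into *preference swaps*, each trading one criterion against another. Their scheme is inspired by the even swaps method [4]. It departs from that method by not relying on indifference statements, which a finite amount of preference information can hardly be expected to support.

Some preferences have no explanation of this kind, because the scales offer no suitable intermediate alternatives. A natural remedy is to add levels to a criterion such as cost, and to trade the other criteria against money one at a time. However, each new price creates new alternatives, and hence new preferences that the DM may ask about. Explaining these may require further prices, and so on.

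The aim of this paper is to decide whether this regress can be stopped. *Is there a finite list of prices that creates no tie and is rich enough to explain every comparison that it allows one to state?*

We obtain three results.

- The answer is positive for almost every additive utility, whatever the number of criteria and their finite scales (Theorem 3). Consequently, every additive ranking without ties becomes fully explainable by swaps of order two after finitely many suitable levels are added to any one criterion (Corollary 2).
- "Almost every" cannot be replaced by "every". For the weights $1,2,4,\dots,2^{n-1}$, every finite price scale that creates no tie leaves a comparison requiring a swap on all $n$ criteria (Theorem 1).
- For binary criteria, with a free choice of the utility representing the ranking, the worst-case number of prices is $2^{\frac12 n\log_2 n+O(n)}$. This is achieved with explanations of order two and of linear length. It cannot be improved by using swaps of order up to $n/\log_2 n$ (Theorems 4 and 5).

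Section 2 recalls the necessary notions and discusses earlier work. Section 3 characterizes fully explainable rankings and presents two obstructions. Section 4 gives the existence results, and Section 5 counts the prices needed for binary criteria. The main construction is proved in Appendix A.

## 2 Background notions and related work

We consider $n$ criteria with finite scales $X_i=\{0,\dots,p_i-1\}$, where $p_i\ge2$, and the set of alternatives $X=X_1\times\dots\times X_n$. The following example will illustrate the definitions.

**Example 1.** Offices are described by the presence of a car park, the presence of a sport club, and a rent that is either high or moderate. The DM values the car park at 10, the club at 11 and the moderate rent at 4. We write $(10;4)$ for the office with a car park, no club, and the rent of utility 4.

### 2.1 Strict additive models

A *utility* is a function $u(x)=\sum_i u_i(x_i)$, where each $u_i$ is strictly increasing and $u_i(0)=0$. Its *increments* are the numbers $u_i(a+1)-u_i(a)$, and its *ranges* are the numbers $u_i(p_i-1)$. It is *strict* if it is injective on $X$. It then represents a linear order $\succ$, which we call a *strict additive ranking*.

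In [3], the DM supplies a set $\mathcal P$ of comparisons. The relation to be explained is the necessary preference $\mathcal N$, made of the comparisons that hold in every additive model compatible with $\mathcal P$. We study the case where elicitation is complete: $\mathcal P$ determines a strict additive ranking, and $\mathcal N$ is that ranking.

### 2.2 Explanations

**Definition 1 (Explanation, after [3]).** An *explanation of order $k$* of $x\succsim y$ is a sequence $x=x^0\succ x^1\succ\dots\succ x^L=y$ in $X$ in which each step is a Pareto dominance or changes at most $k$ criteria. Its *length* is the number $L$ of steps. The set of preferences having such an explanation is denoted by $\mathcal E_k$.

Two alternatives are *close* if they differ on at most one criterion. A *walk* is a sequence of alternatives in which consecutive terms are close.

### 2.3 Related work

It is shown in [3] that $\mathcal N=\mathcal E_2$ when the reference scales are binary and $\mathcal P$ consists of swaps of order two. By Corollary 1 below, this situation never produces a complete strict ranking when $n\ge3$. For binary scales, Amoussou et al. [2] enlarge the set of permitted steps, admitting statements from $\mathcal P$ and swaps that are not necessary. We keep the permitted steps and enlarge a scale.

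Trading every criterion against money is the classical *pricing out* procedure [7]. Like even swaps, it rests on solvability [8], which provides a level that compensates a given change exactly. Our results provide a finite substitute in which no compensation is exact.

Strict additive rankings on binary scales are also known as coherent Boolean term orders, and the symmetry behind Corollary 1 is taken from that literature [9]. A list in which consecutive objects differ little is a Gray code [11]. Our construction borrows from reflected Gray codes the idea of running through a list and then through its mirror image. The additional difficulty here is that the list must be the sorted order of an additive function. Finally, our lower bound uses the threshold functions with large weights of Håstad [6] and of Alon and Vũ [1].

## 3 Characterization of fully explainable rankings

### 3.1 Consecutive alternatives

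Two alternatives are *consecutive* if no other alternative is ranked between them.

**Lemma 1 (Reduction to consecutive pairs).** *Let $k\ge2$. A strict additive ranking satisfies $\mathcal N=\mathcal E_k$ if and only if any two consecutive alternatives differ on at most $k$ criteria.*

*Proof.* If the condition holds, any preference is explained by going down the ranking. Conversely, an explanation of a consecutive pair has a single step. If this step is a dominance, it changes only one criterion, since otherwise making just one of its changes would give an alternative in between. ∎

**Corollary 1 (Binary scales).** *For every strict additive ranking on $n\ge3$ binary criteria, $\mathcal N\neq\mathcal E_{n-1}$.*

*Proof.* Complementation reverses the ranking, so the two middle alternatives are complementary [9, Remark 3.11]. ∎

**Example 2 (Ex. 1 ctd.).** The two middle offices are $(10;4)\succ(01;0)$, with utilities 14 and 11. This preference has no explanation of order two. Let us add a low rent, of utility 12. The ranking becomes:

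| Utility | 0 | 4 | 10 | 11 | 12 | 14 | 15 | 21 | 22 | 23 | 25 | 33 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Car park | 0 | 0 | 1 | 0 | 0 | 1 | 0 | 1 | 1 | 0 | 1 | 1 |
| Club | 0 | 0 | 0 | 1 | 0 | 0 | 1 | 1 | 0 | 1 | 1 | 1 |
| Rent | 0 | 4 | 0 | 0 | 12 | 4 | 4 | 0 | 12 | 12 | 4 | 12 |

We now have the explanation $(10;4)\succ(00;12)\succ(01;0)$. Moreover, adjacent columns differ on at most two criteria, so all the new preferences are explained as well.

### 3.2 Price scales

We identify a price with its utility. Larger numbers thus stand for more attractive prices.

**Definition 2 (Price scale).** A *price scale* is a finite nonempty set $C\subset\mathbb R$. It extends a utility $u$ to $X\times C$ by $(x,c)\mapsto u(x)+c$. Suppose that this extension is strict.

- $C$ is *$k$-sufficient* for $u$ if the extended ranking satisfies $\mathcal N=\mathcal E_k$, the price being counted as a criterion.
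- $C$ *prices out $u$ in $L$ steps* if any $(x,c)\succ(y,d)$ are joined by a decreasing sequence of at most $L$ steps whose components in $X$ form a walk.

In the second case each step changes at most the price and one other criterion, so $C$ is 2-sufficient. The next result shows that some utilities cannot be helped by any price scale.

**Theorem 1 (Powers of two).** *Let $X=\{0,1\}^n$ and $u(x)=\sum_i2^{i-1}x_i$. For every price scale giving a strict extension, some two consecutive alternatives differ on all $n$ original criteria.*

*Proof.* Call a pair $(x,c)\prec(y,d)$ *odd* if $u(y)-u(x)$ is odd. Any odd pair with the smallest difference of extended utilities is consecutive. Indeed, an alternative in between would form a closer odd pair with one of its two members.

Take such a pair and let $h=u(y)-u(x)$. The integers $(2^n-1-h)/2$ and $(2^n-1+h)/2$ lie in $[0,2^n-1]$. They are the utilities of two complementary alternatives $\tilde x$ and $\tilde y$. The pair $(\tilde x,c)\prec(\tilde y,d)$ is odd and has the same difference as the original one, so it is consecutive too. ∎

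## 4 Explaining with a finite price scale

### 4.1 Utilities with prescribed fractional parts

The obstruction in Theorem 1 is arithmetic. Our main technical result is that a suitable choice of the fractional parts of the utilities rules out every obstruction. The same fractional parts work however large the integer parts are.

**Theorem 2 (Construction of a price scale).** *For all integers $p\ge2$ and $K\ge1$ there is a constant $\Gamma=\Gamma(p,K)$ with the following property. For any $n\ge1$ and any scale sizes $p_1,\dots,p_n\le p$, there is a utility $f:X\to[0,1)$ such that the statement below holds.*

*Let $m$ be an integer-valued utility, and let $\mu_0\ge\mu_1\ge\dots\ge\mu_n\ge1$ be integers. Assume that, for every $i$, the increments of $m_i$ are at least $\mu_i$ and its range is at most $K\mu_{i-1}$. Then there is a price scale $C$ such that:*

1. *$C$ prices out $m+f$ in $\Gamma n$ steps;*
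2. *$|C|\le\Gamma^n\mu_0$;*
3. *the extended utilities of any two distinct alternatives differ by at least $\Gamma^{-n}$.*

The proof is in Appendix A, and we only outline it here. Prices are arranged in small clusters attached to the points of a grid, so that the extended utilities form clusters too. We ensure that each cluster lists a closed walk in $X$, and that neighbouring clusters start at close alternatives.

Criteria are added one at a time. To add a criterion, we refine the grid and place a bounded number of translated copies of the previous price scale on each residue class. The copies are ordered so that the new criterion changes only when the old ones stand still. Each criterion multiplies the bound on the number of prices by a constant, and adds a constant to the bound on the length of explanations.

### 4.2 Generic utilities

**Theorem 3 (Existence of a finite price scale).** *Suppose that the numbers $u_i(a)$, for $1\le i\le n$ and $1\le a<p_i$, are linearly independent over $\mathbb Q$. Then some finite price scale prices out $u$ in $\Gamma(p,K)\,n$ steps. Here $p=\max_ip_i$, and $K$ is any integer greater than the ratio of the largest range of $u$ to its smallest increment.*

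*Proof.* We use Kronecker's theorem [5, Ch. XXIII]: if $\xi_1,\dots,\xi_r$ are linearly independent over $\mathbb Q$, then for every $\theta_0$ the vectors $(\theta\xi_1,\dots,\theta\xi_r)$, with $\theta>\theta_0$ real, are dense modulo $\mathbb Z^r$.

Let $f$ be given by Theorem 2. There are arbitrarily large $\theta$ and integers $m_i(a)$, with $m_i(0)=0$, such that
$$|\theta u_i(a)-m_i(a)-f_i(a)|<\frac{\Gamma^{-n}}{2n}\qquad\text{for all }i,a .$$
As $\theta$ grows, $m/\theta$ tends to $u$. For large $\theta$, the smallest increment $\mu$ of $m$ is therefore positive, and every range of $m$ is at most $K\mu$. Apply Theorem 2 with all $\mu_i$ equal to $\mu$, and let $C$ be the resulting scale.

The functions $\theta u$ and $m+f$ differ everywhere by less than $\Gamma^{-n}/2$. By item 3, their extensions induce the same strict ranking on $X\times C$. Hence $C/\theta$ prices out $u$ in $\Gamma n$ steps. ∎

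The hypothesis excludes only a set of utilities of Lebesgue measure zero. Also, since the extended ranking is strict, the scale obtained works for all utilities sufficiently near $u$.

The price need not be a new criterion, and the ordinal form of the result has no exception.

**Corollary 2 (Enlarging a single scale).** *Consider any strict additive ranking on finite scales and any criterion $j$. By adding finitely many levels to $X_j$, possibly beyond its extreme levels, the ranking can be extended to a strict additive ranking satisfying $\mathcal N=\mathcal E_2$.*

*Proof.* The utilities representing the ranking form a nonempty open set, so one of them, $u$, satisfies the hypothesis of Theorem 3. Translate its price scale $C$ so that $0\in C$.

Give criterion $j$ one level for each of the distinct numbers $u_j(a)+c$. The old levels are those with $c=0$, and the new alternatives correspond bijectively to $X\times C$. A step changing the price and at most one criterion now changes $j$ and at most one other criterion. ∎

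## 5 Number of prices when the criteria are binary

Theorem 3 keeps the utility fixed and gives no bound on the number of prices. In this section $X=\{0,1\}^n$, only the ranking is given, and we may choose the utility that represents it. All implied constants are absolute.

### 5.1 Short explanations

**Theorem 4 (Upper bound).** *Suppose that a strict additive ranking on $\{0,1\}^n$ is represented by integer weights at most $W$. Then it has a representation that is priced out in $O(n)$ steps by a scale with at most $2^{O(n)}W$ levels. One can always take $W\le n^{n/2}$.*

*Proof.* Number the criteria so that the integer weights satisfy $w_1\ge\dots\ge w_n$. Apply Theorem 2 to $m(x)=w\cdot x$, with $p=2$, $K=1$, $\mu_0=w_1$ and $\mu_i=w_i$. Since $m$ takes distinct integer values and $0\le f<1$, the utility $m+f$ represents the same ranking.

The bound on $W$ follows from a classical argument of threshold logic [10]. The polyhedron defined by $w\cdot(x-y)\ge1$ for all $x\succ y$ is nonempty and lies in the positive orthant, so it has a vertex $w$. This vertex solves $Aw=(1,\dots,1)^{\top}$ for an invertible matrix $A$ with entries in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, $|\det A|\,w$ is an integer vector with entries at most $n^{n/2}$. ∎

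The linear length is optimal up to a constant factor. Compare, at equal price, an alternative having $\lfloor n/2\rfloor$ ones with its complement. At least $\lfloor n/2\rfloor$ criteria must be raised, and each step of an explanation of order two raises at most one.

### 5.2 Rankings that need many prices

A *threshold function* on $\{0,1\}^r$ is the indicator function of a condition $w\cdot x>t$. We use the following theorem of Alon and Vũ [1], which extends Håstad's result [6] to every $r$.

> There is a constant $\beta$ such that, for every $r\ge1$, some threshold function on $\{0,1\}^r$ has a weight of absolute value at least $r^{r/2}2^{-\beta r}$ in each of its realizations with integer weights.

**Theorem 5 (Lower bound).** *Let $2\le k\le n-2$ and $r=n-k-1$. There is a strict additive ranking on $\{0,1\}^n$ such that, for every utility representing it, every $k$-sufficient price scale has at least $r^{r/2}2^{-O(r)}$ levels.*

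*Proof.* Take the threshold function above. After complementing some variables and perturbing the weights, we may assume that it is realized by positive weights with distinct subset sums. These weights define a strict additive ranking $\succ'$ on $r$ *major* criteria. Any weights representing $\succ'$ realize the same function, with a suitable threshold.

Add $k+1$ *minor* criteria, whose weights have distinct subset sums and are so small that they matter only between alternatives that agree on all major criteria. This defines our ranking.

Consider any representation of it. Let $T$ be the total of the major weights, $\delta$ the least difference between two of their subset sums, and $\varepsilon$ the total of the minor weights. The ranking forces $\varepsilon<\delta$.

Multiply the major weights by $r/\delta$ and round them to the nearest integers. Before rounding, any two subset sums differ by at least $r$, and rounding alters each difference by at most $r/2$. The integer weights therefore still represent $\succ'$. They are at most $rT/\delta+1/2\le2rT/\delta$, whence
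$$\frac T\delta\ge\frac{r^{r/2}\,2^{-\beta r}}{2r}.$$

Now let $C$ be $k$-sufficient. Consider the $2^r|C|$ intervals $[c+s,\,c+s+\varepsilon]$, where $c\in C$ and $s$ is a subset sum of the major weights. They contain all the extended utilities. Suppose that their union had a gap. The two ends of the gap would be the utilities of consecutive alternatives, the lower with all minor criteria at 1 and the upper with all of them at 0. These differ on more than $k$ criteria, contradicting Lemma 1.

The union is thus an interval, and its length is at least $T$. So $2^r|C|\,\delta>2^r|C|\,\varepsilon\ge T$, which gives the result. ∎

Let $M_k(n)$ be the least integer such that every strict additive ranking on $\{0,1\}^n$ has a representation with a $k$-sufficient scale of at most that many levels. Theorems 4 and 5 together give the following estimate.

**Corollary 3 (Worst-case number of prices).** *Uniformly for $n\ge4$ and $2\le k\le n/\log_2n$,*
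$$\log_2M_k(n)=\tfrac12\,n\log_2n+O(n).$$

## 6 Conclusion

Explaining all preferences by trade-offs between two criteria requires neither indifference nor an infinite scale. For almost every additive utility, a finite price scale explains every comparison that can be stated with it. The cost lies in the number of prices, which is superexponential for some rankings on binary criteria, even with swaps of fairly high order. The constants in our construction are large, and we do not propose it as a practical procedure.

Two questions remain. Firstly, Theorems 1 and 3 do not say exactly which rational dependencies prevent a utility from being priced out. Secondly, our construction puts all the additional levels on one criterion. We do not know whether there are fixed $p$ and $k$ such that, for every $n$, some strict additive ranking with at most $p$ levels per criterion satisfies $\mathcal N=\mathcal E_k$.

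## A Proofs

This appendix proves Theorem 2. Intervals are intervals of integers.

### A.1 Schedules

Let $u$ be a strict integer-valued utility on $X$. A *schedule* of *depth* $b$ is a sequence $B=(F_1,\dots,F_b)$ of finite subsets of $\mathbb Z$ such that $(c,x)\mapsto c+u(x)$ is injective on each $F_j\times X$.

The *trace* of $B$ at an integer $t$ is the sequence obtained by writing down, for $j=1,\dots,b$ in turn, the alternative $x$ with $t-u(x)\in F_j$, if there is one. The *support* of $B$ is the set of integers with a nonempty trace. Concatenating or reversing schedules does the same to their traces.

Two terms of a sequence of alternatives are *$L$-linked* if they are the ends of a subsequence that is a walk with at most $L$ steps.

Given positive integers $Q$ and $\mu$, a *move* is an element of
$$\{-1,1\}\cup\{jQ:\ j\in\mathbb Z,\ |j|\le\mu\}.$$
In particular, $0$ is a move, and every move has absolute value at most $Q\mu$.

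**Definition 3 (Regular schedule).** A schedule for $u$ is *$(Q,\mu,L)$-regular* if all increments of $u$ are at least $Q\mu$ and the following conditions hold.

- **(R1)** The schedule is a palindrome, and its support $U$ is an interval of at least $Q\mu$ integers.
- **(R2)** The trace at each $t\in U$ is a walk. Its first term, which is also its last, is denoted by $g(t)$.
- **(R3)** If $s$ is a move and $t,t+s\in U$, then $g(t)$ and $g(t+s)$ are close.
- **(R4)** In each trace, every term is $L$-linked to both ends, and any two terms are $2L$-linked. In the sequence $(g(t))_{t\in U}$, any two terms are $L$-linked.

We extend $g$ to $\mathbb Z$ by the worst alternative $\bot$ to the left of $U$, and by the best alternative $\top$ to the right of $U$.

**Lemma 2 (Margins).** *For a regular schedule, if $s$ is a move and $g(t)\ne g(t+s)$, then both $t$ and $t+s$ belong to $U$.*

*Proof.* Every element of every $F_j$ is at most $\max U-u(\top)$. Hence an alternative $x$ in the trace at some $t>\max U-Q\mu$ satisfies $u(x)>u(\top)-Q\mu$, which forces $x=\top$. So $g(t)=\top$ for all $t>\max U-Q\mu$. Symmetrically, $g(t)=\bot$ for all $t<\min U+Q\mu$. The claim follows since $|s|\le Q\mu$. ∎

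### A.2 Adding a criterion

**Lemma 3 (Inductive step).** *For all integers $p\ge2$ and $K\ge1$ there are integers $0=\alpha_0<\dots<\alpha_{p-1}<q$ and $\gamma$ with the following property.*

*Let $u'$ be a strict integer-valued utility on $X'$ having a $(Q',\mu',L')$-regular schedule $B'$ of depth $b'$ and support $U'$. Let $1\le\mu\le\mu'$, and let $0=m_0<\dots<m_{p-1}\le K\mu'$ be integers whose consecutive differences are at least $\mu$. Then*
$$u(x',a)=q\,u'(x')+qQ'm_a+\alpha_a$$
*is a strict utility on $X'\times\{0,\dots,p-1\}$. It has a $(qQ',\mu,L'+\gamma)$-regular schedule of depth at most $\gamma b'$ whose support has at most $q(|U'|+\gamma Q'\mu')$ elements.*

*Proof.* "Bounded" means bounded in terms of $p$ and $K$ only. An *old move* is a move for $(Q',\mu')$, and an integer is *short* if it is a sum of a bounded number of old moves. We write $g'$ for the extended function attached to $B'$. The last coordinate $a$ of an alternative $(x',a)$ is called its *tag*.

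**Step 1: the constants.** Let $H=16p+1$, and put
$$\ell_a=(2K+1)(H^p+H^a)\quad(0\le a<p),\qquad \alpha_a=\sum_{i<a}\ell_i\quad(0\le a\le p),\qquad q=\alpha_p .$$
Then $\ell_0$ is the smallest of the $\ell_a$, and $q\le2p\ell_0$. Moreover,
$$\sum_a e_a\ell_a=0\ \text{ with integers }|e_a|<H\quad\Longrightarrow\quad\text{all }e_a=0.\tag{1}$$
Indeed, if $a$ were the least index with $e_a\ne0$, dividing by $2K+1$ and reducing modulo $H^{a+1}$ would show that $H$ divides $e_a$.

For $0\le a<p$, put $M_a=Q'm_a$ and $w_a=qM_a+\alpha_a$, and let $A=\{w_0,\dots,w_{p-1}\}$. Note that $w_0=0$ and that each $M_a$ is a sum of at most $K$ old moves. The $w_a$ are distinct modulo $q$, so $u(x',a)=qu'(x')+w_a$ is strict. Its increments are at least $qQ'\mu$.

Set $M_p=-1$. Choose $v:\{0,\dots,q-1\}\to\mathbb Z$ such that each $v(r+1)-v(r)$ is an old move and
$$v(0)=0,\qquad v(\ell_a-1)=M_a-M_{a+1}\quad(0\le a<p).$$
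This is possible because the prescribed arguments are at least $2K+1$ apart, while any two prescribed values differ by a sum of at most $2K+1$ old moves.

**Step 2: the intended first terms of the traces.** Let $[d]\in\{0,\dots,q-1\}$ denote the residue of $d$ modulo $q$, and let
$$\kappa(d)=\lfloor d/q\rfloor+v([d]).$$
Every integer can be written uniquely as $t=qz+\alpha_a+r$, with $0\le a<p$ and $0\le r<\ell_a$. Define
$$\tau(t)=a,\qquad o(t)=t-w_a=q(z-M_a)+r,\qquad \varphi(t)=\kappa(o(t))=z-M_a+v(r).$$
We shall make the trace at $t$ start with $(g'(\varphi(t)),\tau(t))$ whenever $\varphi(t)\in U'$. Three properties are needed.

**(a)** $\tau(t+q)=\tau(t)$ and $\varphi(t+q)=\varphi(t)+1$. Also, $\tau(qz)=0$ and $\varphi(qz)=z$. These are immediate.

**(b)** $\varphi(t+1)-\varphi(t)$ is an old move, and it is zero if $\tau(t+1)\ne\tau(t)$.

If $r<\ell_a-1$, then $\tau$ is unchanged and the difference is $v(r+1)-v(r)$. If $r=\ell_a-1$, then $\varphi(t)=z-M_{a+1}=\varphi(t+1)$. For $a=p-1$, the last equality uses $M_p=-1$.

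**(c)** If $a'\ne\tau(t)$, then $[t-w_{a'}]\ge[o(t)]+\ell_0$.

Indeed, $[o(t)]=r$. The residue $[t-w_{a'}]$ equals $r+\alpha_a-\alpha_{a'}$ if $a'<a$, and $r+\alpha_a+q-\alpha_{a'}$ if $a'>a$.

**Step 3: finite sets closed under $o$.** For $0\le c<q$, let $R_c$ be the smallest set that contains $c$ and is closed under the $p$ maps $d\mapsto o(d+w_a)$. By (c), each map either fixes $d$ or lowers its residue by at least $\ell_0$. Thus every element of $R_c$ is reached from $c$ by fewer than $2p$ applications, each adding a difference $w_a-w_{a'}$.

It follows that $|R_c|$ is bounded. It also follows that $\lfloor d/q\rfloor$ is short for $d\in R_c$, since it is the sum of a bounded integer and a combination of the $M_a$ with bounded integer coefficients. Hence $\kappa(d)$ is short too. We claim further that:

**(d)** Distinct elements of $R_c+A$ are distinct modulo $q$.

The difference of two such elements has the form $\sum_{a\ge1}z_aw_a$ with $\sum|z_a|\le8p$. Suppose that it is a multiple of $q$. Then $\sum z_a\alpha_a=zq$ for an integer $z$ with $|z|\le8p$, that is,
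$$\sum_{i=0}^{p-1}\Big(\sum_{a>i}z_a-z\Big)\ell_i=0 .$$
By (1), all the coefficients vanish. Taking $i=p-1,p-2,\dots,0$ in turn gives $z=z_{p-1}=\dots=z_1=0$, which proves (d).

As $0\in A$, the elements of $R_c$ have distinct residues. List them as $d_1,\dots,d_J$ by increasing residue, so that $d_J=c$.

**Step 4: the new schedule.** Write $B'=(F_1,\dots,F_{b'})$. For integers $d$ and $h$, let $B'[d,h]$ be the sequence of sets $d+q(F_j-h)$. This is a palindromic schedule for $u$. Its trace at $d+w_a+qy$ is the trace of $B'$ at $h+y$, with the tag $a$ attached to every term. Its trace at any other integer is empty. Note that
$$B'[d,h]=B'\big[[d],\,h-\lfloor d/q\rfloor\big].\tag{2}$$

A *state* is a pair $(D,h)$, where $D=(e_1,\dots,e_j)$ is a list of integers and $h\in\mathbb Z$. Its *sweep* is the concatenation
$$B'[e_1,h]\cdots B'[e_j,h]\;B'[e_j,h]\cdots B'[e_1,h].$$

For each $0\le c<q$ we form a sequence of states, called the *itinerary* of $c$. From one state to the next, either the list changes and $h$ does not, or $h$ changes by an old move and the list does not.

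1. Start at $((d_1),\kappa(d_1))$.
2. For $j=2,\dots,J$, bring $h$ to $\kappa(d_j)$ by a bounded number of old moves, then append $d_j$ to the list.
3. Replace the list by $(c)$, then bring $h$ to $0$ by a bounded number of old moves.

All the values of $h$ used so far are short. Hence there is a bounded integer $\gamma_1\ge K$ such that, with $h^*=\gamma_1Q'\mu'$, we have $|h-\lfloor d/q\rfloor|\le h^*$ for every $c$, every state $(D,h)$ used so far and every $d\in D$. The itinerary ends as follows.

4. Keeping the list $(c)$, bring $h$ up to $h^*$ and then down to $-h^*$, by moves $\pm Q'\mu'$.

Let $P_c$ be the concatenation of the sweeps along the itinerary of $c$. Writing a bar for reversal, put
$$V=P_0\overline{P_0}\,P_1\overline{P_1}\cdots P_{q-1}\overline{P_{q-1}},\qquad B=V\,\overline V .$$
The schedule $B$ is a palindrome made of a bounded number of copies $B'[d,h]$. Its depth is therefore at most a bounded multiple of $b'$.

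**Step 5: condition (R1).** By (2), each copy used has the form $B'[c,h]$ with $0\le c<q$ and $|h|\le h^*$. The support of this copy is $c+q(U'-h)+A$. Since $|U'|\ge Q'\mu'$, the intervals $U'-h$ met in part 4 of an itinerary cover $U'+[-h^*,h^*]$. Hence the support of $B$ is exactly
$$U=E+A,\qquad\text{where }E=\{0,\dots,q-1\}+q\,\big(U'+[-h^*,h^*]\big).$$
The set $E$ is an interval of $q(|U'|+2h^*)$ integers, and $w_{p-1}<q(h^*+1)\le|E|$. So $U$ is an interval, and
$$qQ'\mu\le|U|\le q(|U'|+3h^*+1).$$
This proves (R1) and the bound on the support.

**Step 6: condition (R2).** We first prove the following claim.

> If the trace of $P_c$ at $t$ is nonempty, it is a walk, and the $X'$-component of its first term is $g'(\varphi(t))$. If moreover $\varphi(t)\in U'$, the tag of its first term is $\tau(t)$.

As the trace is nonempty, $t=t_0+qy$ for some $t_0\in R_c+A$ and some integer $y$. By (d), $t_0$ and $y$ are unique. Say that $d\in R_c$ *meets* $t$ if $t_0=d+w_a$ for some $a$. In that case the trace of $B'[d,h]$ at $t$ is the trace of $B'$ at $h+y$, with tag $a$. Otherwise it is empty, again by (d). The essential point is that $y$ does not depend on $d$.

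The element $o(t_0)$ belongs to $R_c$ by closure; call it $d_i$. By (c), it is the first element of $R_c$ that meets $t$. Hence the states whose list contains an element meeting $t$ form a contiguous run in the itinerary. This run starts at $((d_1,\dots,d_i),\kappa(d_i))$, where by (a)
$$h+y=\varphi(t_0)+y=\varphi(t).$$

Consider a state $(D,h)$ of the run. If $h+y\notin U'$, its sweep has an empty trace at $t$. If $h+y\in U'$, call the state *active*. The trace of its sweep then consists of several repetitions of the trace of $B'$ at $h+y$, each with a constant tag. Each repetition begins and ends with $X'$-component $g'(h+y)$, so only the tag can change between repetitions. The trace of the sweep is thus a walk. It begins and ends at $(g'(h+y),a_D)$, where the tag $a_D$ is determined by the first element of $D$ that meets $t$.

By Lemma 2, the value $g'(h+y)$ can change along the run only between two consecutive states that are both active. These two states have the same list, and so the same tag $a_D$. Their values of $g'$ are close, by (R3) for $B'$. At every other junction between successive nonempty traces, the $X'$-component is unchanged. The whole trace of $P_c$ is therefore a walk.

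For the same reason, $g'(h+y)$ is constant from the start of the run up to the first active state. So the first $X'$-component is $g'(\varphi(t))$. If $\varphi(t)\in U'$, the first state of the run is itself active, and its tag is $\tau(t_0)=\tau(t)$. The claim is proved.

Consequently, each nonempty trace of $P_c\overline{P_c}$ at $t$ is a walk that begins and ends with $X'$-component $g'(\varphi(t))$, whatever $c$ is. A concatenation of such walks is a walk, which proves (R2). We also obtain, for every $t\in U$:

**(e)** The $X'$-component of $g(t)$ is $g'(\varphi(t))$. If $\varphi(t)\in U'$, the tag of $g(t)$ is $\tau(t)$.

**Step 7: condition (R3).** Let $s$ be a move for $(qQ',\mu)$, and let $t,t+s\in U$. By (a), (b) and $\mu\le\mu'$, the difference $\varphi(t+s)-\varphi(t)$ is an old move, and if it is nonzero then $\tau(t+s)=\tau(t)$.

If $g'(\varphi(t))=g'(\varphi(t+s))$, then $g(t)$ and $g(t+s)$ differ at most in their tags. Otherwise, Lemma 2 shows that $\varphi(t)$ and $\varphi(t+s)$ both lie in $U'$. The tags are then equal by (e), and the $X'$-components are close by (R3) for $B'$.

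**Step 8: condition (R4).** Each trace of $B$ is a walk made of a bounded number of tagged traces of $B'$. Each of these pieces can be crossed in one step, because its two ends are equal. Hence, for a bounded $\gamma$, every term is $(L'+\gamma)$-linked to both ends, and any two terms are $(2L'+\gamma)$-linked.

Now take $t<t'$ in $U$. By (R3), the sequence $(g(t))_{t\in U}$ is a walk. If $[t,t']$ contains no multiple of $q$, then fewer than $q$ steps link $g(t)$ to $g(t')$. Otherwise, at a cost of fewer than $q$ steps at each end, we may assume that $t=qz$ and $t'=qz'$. We use (a) and (e) in the two remaining cases.

- If $[z,z']$ does not meet $U'$, then $g'(z)=g'(z')$, and one step suffices.
- Otherwise, write $[z,z']\cap U'=[y,y']$. By Lemma 2, $g'(z)=g'(y)$ and $g'(y')=g'(z')$. So at most one step leads from $g(qz)$ to $g(qy)$, and likewise from $g(qy')$ to $g(qz')$. For $y\le j\le y'$ we have $g(qj)=(g'(j),0)$, so $L'$ steps suffice between $g(qy)$ and $g(qy')$.

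In all cases, at most $L'+2q+2$ steps are needed. Taking $\gamma$ large enough completes the proof. ∎

### A.3 Proof of Theorem 2

Start with no criterion, so that there is a single alternative, of utility $0$. The schedule made of the single set $\{0,\dots,\mu_0-1\}$ is $(1,\mu_0,1)$-regular.

Apply Lemma 3 for $i=1,\dots,n$, with the parameters $p_i$ and $K$, the integers $m_i(a)$, and $\mu=\mu_i$. Let $q_i$ and $\alpha_{i,a}$ be the constants of the $i$-th application, and put
$$Q_i=q_1\cdots q_i,\qquad f_i(a)=\alpha_{i,a}/Q_i .$$
The utility $f$ depends only on the scale sizes and on $K$, and
$$0\le f\le\sum_i\frac{q_i-1}{Q_i}=1-\frac1{Q_n}<1 .$$

Let $\gamma$ be an upper bound for the constants $q$ and $\gamma$ of Lemma 3 over all scale sizes at most $p$. After $n$ applications we have a $(Q_n,\mu_n,L)$-regular schedule $(F_1,\dots,F_b)$ for the utility $Q_n(m+f)$. Writing $U$ for its support, we have
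$$Q_n\le\gamma^n,\qquad b\le\gamma^n,\qquad L\le1+\gamma n,\qquad |U|\le Q_n(1+\gamma n)\mu_0 .$$

Define the price scale
$$C=\Big\{\frac1{Q_n}\Big(c+\frac{j-1}{b}\Big)\ :\ 1\le j\le b,\ c\in F_j\Big\}.$$
Each $F_j$ is contained in $U$, since the worst alternative has utility $0$. Hence $|C|\le b|U|\le\gamma^{2n}(1+\gamma n)\mu_0$.

Every extended utility has the form $(t+(j-1)/b)/Q_n$ with $t\in U$. This number determines $t$ and $j$. By the definition of a schedule, it then determines the alternative and its price. The extension is therefore strict, and distinct utilities differ by at least $1/(bQ_n)\ge\gamma^{-2n}$.

Finally, listing $X\times C$ by increasing utility amounts to sorting by $t$ and then by $j$. The components in $X$ thus form the concatenation of the traces at the successive points of $U$. By (R4), two terms of the same trace are $2L$-linked.

Consider two terms in the traces at $t<t'$. Go from the first term to the end of its trace, then through first terms of later traces to the start of the trace at $t'$, and then to the second term. By (R4), each of these three parts takes at most $L$ steps.

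Read backwards, these subsequences are decreasing sequences whose components in $X$ form walks. So $C$ prices out $m+f$ in $3(1+\gamma n)$ steps. The three assertions of the theorem follow for a sufficiently large $\Gamma$, depending only on $p$ and $K$. ∎
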